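# How many training objects does mLPR ranking need? Sharp rates on directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical multi-label classification is often carried out in two stages: one classifier is trained for each of $K$ classes, and their scores are then merged into a single ranking. Ye, Ho, Jiang, Lee and Huang showed that sorting by multidimensional local precision rates (mLPRs) maximizes the expected area under the hit curve. For trees of maximum degree $d$, they bounded the error of mLPRs estimated from $M$ training objects by a multiple of $2^dK(\log M/M)^{1/3}$. In this article, we determine the cost of estimating mLPRs on general directed acyclic graphs (DAGs). For informative classifiers with Lipschitz score densities bounded away from zero, the minimax mean squared error on the worst DAG is of order
$$x=\min\{1,\sqrt K\,M^{-2/3}\},$$
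up to a factor $\log^{5/2}(e/x)$. The optimal ranking can be learned on all DAGs if and only if $M/K^{3/4}\to\infty$. The upper bound follows from an inequality that holds under arbitrary dependence among the labels: a fitted model with Kullback–Leibler error $o(\sqrt K)$ determines almost all mLPRs. The lower bound follows from a first-order phase transition in a two-level hierarchy of bounded degree. We also show that a slightly randomized full mLPR performs as well as the independence and neighborhood approximations, up to an error that does not depend on $K$.

## 1. Introduction

In hierarchical multi-label classification (HMC), an object may belong to several of $K$ classes, and membership in a class implies membership in all of its ancestors. Two motivating applications are disease diagnosis along the Unified Medical Language System (Huang et al., 2010) and gene function prediction along the Gene Ontology (Barutcuoglu et al., 2006). In both, a class can have several parents, so the hierarchy is a directed acyclic graph (DAG). The number of classes can also be comparable to the number $M$ of labeled objects.

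A common approach first trains one classifier per class and then combines the scores. For the second stage, Barutcuoglu et al. (2006) used a Bayesian network, Bi and Kwok (2015) minimized hierarchical risks, and Jiang et al. (2014) ranked by class-wise posterior probabilities. Ye et al. (2022) ranked by the multidimensional local precision rate (mLPR), the probability of membership given all the scores. They proved that this ranking respects the hierarchy and maximizes CATCH, the conditional expected area under the hit curve.

The mLPRs must be estimated. On trees, Theorem 4.1 of Ye et al. bounds the largest error by $C2^dK(\log M/M)^{1/3}$ with high probability. This bound is informative only when $M$ exceeds a multiple of $8^dK^3$. They also proposed an *independence* approximation, which uses one score, and a *neighborhood* approximation, which uses at most $d+1$ scores. Each of the three versions did well on some dataset, and they left the theoretical choice among them open.

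Other results on estimated posteriors do not settle these questions. De Castro et al. (2017) treated hidden Markov chains whose transition probabilities are bounded below, a condition that the hierarchical constraint violates. Jiang and Zhang (2009) and Saha and Guntuboyina (2020) bounded denoising error through the Hellinger error of a fitted mixture. In HMC, however, a fitted model has Kullback–Leibler (KL) error of order $KM^{-2/3}$, which is small only when $M\gg K^{3/2}$. The identity of Verdú (2010) tolerates a large KL error, but it controls the posterior only on average over noise levels. Accuracy at a prescribed level can be much harder to obtain; see Baliga (2026) for an example in score estimation.

In this article, we show that the right threshold is $M\asymp K^{3/4}$. Both directions of the proof compare learning with *flattening*, in which each score is replaced by pure noise with a small probability $t$. Estimating the model from $M$ objects costs at least as much as flattening at level $t\asymp M^{-2/3}$. Flattening at a level $t\ll K^{-1/2}$ is statistically invisible and therefore harmless. On some DAGs, flattening at level $t\asymp K^{-1/2}$ changes a constant fraction of the mLPRs.

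The last phenomenon is related to all-or-nothing transitions in sparse regression (Gamarnik and Zadik, 2017) and group testing (Truong et al., 2020; Niles-Weed and Zadik, 2021). Those results concern sublinear sparsity and locate the threshold up to a factor $1+o(1)$. We need bounded degrees and a window of width $K^{-1/2}$, the width familiar from iterative decoding (Amraoui et al., 2009).

Our contributions are as follows. (i) We determine the minimax error of mLPR estimation over DAGs up to a logarithmic factor, and the exact order of the sample size needed for optimal ranking. (ii) We give a stability inequality for posterior probabilities that makes no assumption on the distribution of the labels. (iii) We construct a bounded-degree hierarchy with a first-order phase transition of width $K^{-1/2}$. (iv) We show that a randomized full version competes with every local approximation, whereas local approximations can fail on DAGs even when the model is known.

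Section 2 introduces the model and states the main theorem. Section 3 gives the properties of flattened mLPRs. Section 4 presents the estimators, Section 5 proves the lower bound, and Section 6 concludes. Two longer proofs are in the Supplement.

## 2. Notation and Model

Let $\mathcal G$ be a known DAG on $K$ classes, and let $pa(k)$ be the set of parents of class $k$. An object has labels $Y\in\{0,1\}^K$ and scores $S\in[0,1]^K$. We write $S_A$ for the scores in a set $A$, and $S_{-k}$ for all scores except $S_k$.

Fix $a,L,\gamma>0$. Let $\mathcal F(a,L,\gamma)$ be the set of pairs $(f_0,f_1)$ of $L$-Lipschitz probability densities on $[0,1]$ with
$$f_0,f_1\ge a,\qquad \int|f_1-f_0|\ge\gamma .$$
The second condition says that the classifier is better than chance. These densities are at most $b:=1+L$. A pair has *margin* $\eta$ if it lies in $\mathcal F(a+\eta,L-\eta,\gamma+\eta)$, and we assume that some pair has positive margin. Positive constants $c,C$ depend only on $a,L,\gamma$ and may change from line to line.

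We consider three conditions on the law $P$ of $(Y,S)$.

- (i) Given $Y$, the scores are independent, and $S_k$ has density $f_{Y_k,k}$.
- (ii) Each pair $(f_{0,k},f_{1,k})$ lies in $\mathcal F(a,L,\gamma)$.
- (iii) $P(Y=y)=\prod_kP(y_k\mid y_{pa(k)})$, where $P(Y_k=1\mid Y_{pa(k)})=\theta_k\prod_{j\in pa(k)}Y_j$ and $\theta_k\in[0,1]$.

A law satisfying (i) and (ii) is a *score model*. We write $\mathcal P(\mathcal G)$ for the set of score models that also satisfy (iii). Condition (iii) is the label model of Ye et al. with multiple parents allowed. It is also known as a conjunctive Bayesian network (Beerenwinkel et al., 2007).

The mLPR of class $k$ is $m_k^P(S)=P(Y_k=1\mid S)$. Under (iii), $Y$ lies in the convex set
$$\mathcal O=\{v\in[0,1]^K: v_k\le v_j\text{ for all }j\in pa(k)\},$$
and hence so does $m^P(S)$. An estimator $\widehat m$ is computed from $M$ independent labeled objects and the scores of a new object. Its error is
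$$\mathrm{MSE}(\widehat m;P)=\frac1K\sum_k\mathbb E\,(\widehat m_k-m_k^P)^2 .$$
Its Brier risk $K^{-1}\sum_k\mathbb E(\widehat m_k-Y_k)^2$ equals $B(P)+\mathrm{MSE}(\widehat m;P)$, where
$$B(P)=\frac1K\sum_k\mathbb E\operatorname{Var}(Y_k\mid S).$$
The best Brier risk attainable with $\nu$ scores per class, when $P$ is known, is
$$B_\nu(P)=\frac1K\sum_k\min_{|A|\le\nu}\mathbb E\operatorname{Var}(Y_k\mid S_A).$$

A batch of $M_{te}$ new objects gives $n=KM_{te}$ events with mLPRs $m_1,\dots,m_n$. For a ranking $\pi$ of these events, $\mathrm{CATCH}(\pi)=\sum_r(n-r+1)m_{\pi^{-1}(r)}$. The regret of a data-dependent ranking is
$$\mathrm{Reg}(\widehat\pi;P)=n^{-2}\,\mathbb E\big[\max_\pi\mathrm{CATCH}(\pi)-\mathrm{CATCH}(\widehat\pi)\big].$$

**Theorem 2.1.** *Let $x=\min\{1,\sqrt K M^{-2/3}\}$.*

*(a) For every DAG $\mathcal G$ on $K$ classes and every $M\ge1$, there is an estimator $\widehat m$ with values in $\mathcal O$ such that*
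$$\sup_{P\in\mathcal P(\mathcal G)}\mathrm{MSE}(\widehat m;P)\le Cx\log^{5/2}(e/x).$$
*Sorting by $\widehat m$ gives a hierarchically consistent ranking with $\mathrm{Reg}\le\sqrt{\mathrm{MSE}}$.*

*(b) There are constants $d_0$ and $K_0$ with the following property. For every $K\ge K_0$, there is a two-level DAG $\mathcal G_K$ on $K$ classes, of maximum degree at most $d_0$, such that for all $1\le M_{te}\le M$,*
$$\inf_{\widehat m}\sup_{P\in\mathcal P(\mathcal G_K)}\mathrm{MSE}(\widehat m;P)\ge cx,\qquad \inf_{\widehat\pi}\sup_{P\in\mathcal P(\mathcal G_K)}\mathrm{Reg}(\widehat\pi;P)\ge cx .$$

*In particular, either loss can be made to vanish uniformly over DAGs if and only if $M/K^{3/4}\to\infty$.*

## 3. Flattened mLPRs and Their Properties

For a density $f$ and $t\in[0,1]$, put $f^t=(1-t)f+t$. The *flattened model* $P^t$ has the same label distribution as $P$ and score densities $f^t_{y,k}$, which still lie between $a$ and $b$. Equivalently, each score is independently replaced by a uniform variable with probability $t$. Since $(P^t)^u=P^{t+u-tu}$, the risk $B(P^t)$ is nondecreasing in $t$.

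### 3.1. The cost of flattening

For a pair $(f_0,f_1)$ and $q\in[0,1]$, let
$$f_q=qf_1+(1-q)f_0,\qquad I(q)=\int\frac{(f_1-f_0)^2}{f_q}.$$
The next proposition shows that $I$ measures the value of one score. Its first part is a form of the $\chi^2$ comparison of channels studied by Makur and Polyanskiy (2018).

**Proposition 3.1.** *Assume (i) with positive densities. Let $I$ be the function of the pair of class $j$, and let $q=P(Y_j=1\mid S_{-j})$. For every $k$,*
$$\mathbb E\operatorname{Var}(Y_k\mid S)=\mathbb E\operatorname{Var}(Y_k\mid S_{-j})-\mathbb E\big[\operatorname{Cov}(Y_k,Y_j\mid S_{-j})^2\,I(q)\big].\tag{3.1}$$
*For a pair in $\mathcal F(a,L,\gamma)$, the function $I_t$ of the flattened pair satisfies*
$$c\le-\partial_tI_t(q)\le C\qquad(0\le t\le\tfrac12,\ 0\le q\le1).\tag{3.2}$$

*Proof.* By Bayes' rule,
$$\mathbb E[Y_k\mid S]-\mathbb E[Y_k\mid S_{-j}]=\operatorname{Cov}(Y_k,Y_j\mid S_{-j})\,\frac{f_1-f_0}{f_q}(S_j).$$
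Given $S_{-j}$, the score $S_j$ has density $f_q$. Squaring and averaging gives (3.1). The integrand of $I_t$ has logarithmic derivative $-(1+1/f_q^t)/(1-t)$. Also, $\gamma^2/4\le I_t(q)\le b^2/a$, where the lower bound is Cauchy–Schwarz. This gives (3.2). ∎

**Proposition 3.2.** *Let $0\le t\le\frac12$.*

*(a) For every score model and every $\nu\ge1$, $B(P^t)\le B_\nu(P)+t\sqrt{\nu/a}$.*

*(b) If every class has at most one parent and $P\in\mathcal P(\mathcal G)$, then $B(P^t)\le B(P)+Ct$.*

*Proof.* (a) We have $\mathrm{KL}(f^t\|f)\le t^2\int(1-f)^2/f\le t^2/a$. If $|A|\le\nu$, Pinsker's inequality shows that the laws of $(Y,S_A)$ under $P^t$ and $P$ are within $t\sqrt{\nu/a}$ in total variation. Now use the rules that attain $B_\nu(P)$ under $P^t$. Their losses lie in $[0,1]$.

(b) Given $S$, the labels along any path form a binary Markov chain. Adjacent labels have nonnegative covariance, because one is at most the other. Hence all conditional covariances are nonnegative. Moreover,
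$$\operatorname{Cov}(Y_k,Y_j\mid S)=\operatorname{Cov}(Y_k,Y_j\mid S_{-j})\,(f_0f_1/f_q^2)(S_j),$$
and the last factor is at least $a/b$. Differentiate in the flattening level of each class separately, using (3.1) and (3.2). This gives
$$\frac{d}{dt}B(P^t)\le\frac CK\sum_{k,j}\mathbb E\operatorname{Cov}(Y_k,Y_j\mid S)=\frac CK\,\mathbb E\operatorname{Var}\Big(\sum_kY_k\,\Big|\,S\Big),$$
with expectations under $P^t$. A suitable affine function of $\mathbf 1\{f_{1,k}(S_k)>f_{0,k}(S_k)\}$ has mean $Y_k$ and variance at most $4/\gamma^2$ given $Y$. The sum of these functions predicts $\sum_kY_k$ with mean squared error at most $4K/\gamma^2$. So the derivative is at most $C$. ∎

Taking $\nu=K$ in (a) shows that flattening never costs more than $Ct\sqrt K$. Part (b) shows that this bound is far from tight on forests. Theorem 5.2 will show that it is tight on DAGs.

### 3.2. The error of a fitted model, averaged over flattening levels

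The next result is an analogue of the mismatched estimation formula of Verdú (2010). Similar entropy calculations underlie the area theorem in coding (Méasson et al., 2008) and discrete diffusion models (Lou et al., 2024).

**Proposition 3.3.** *For any two score models $P$ and $Q$,*
$$\int_0^{1/2}\sum_k\mathbb E_{P^t}\big(m_k^{P^t}-m_k^{Q^t}\big)^2\,dt\le C\,\mathrm{KL}(P\|Q).$$

*Proof.* Let $p_t$ and $q_t$ be the densities of $S$ under $P^t$ and $Q^t$. Let $u_k$ and $v_k$ be the corresponding conditional densities of $S_k$ given $S_{-k}$. Since $\partial_tf^t=(1-f^t)/(1-t)$,
$$\partial_tp_t(s)=\frac1{1-t}\sum_kp_t(s_{-k})\,\big(1-u_k(s_k)\big),$$
and likewise for $q_t$. Substitute these into $\partial_t\mathrm{KL}(p_t\|q_t)=\int\partial_tp_t\log(p_t/q_t)-\int(p_t/q_t)\,\partial_tq_t$, and use $\int(1-u_k)=0$. We obtain
$$-\partial_t\mathrm{KL}(p_t\|q_t)=\frac1{1-t}\sum_k\mathbb E_{P^t}\Big[\mathrm{KL}(u_k\|v_k)+\int\Big(\frac{u_k}{v_k}-1-\log\frac{u_k}{v_k}\Big)\Big].\tag{3.3}$$
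The last integrand is nonnegative. By Pinsker's inequality and data processing,
$$\int_0^{1/2}\sum_k\mathbb E_{P^t}\|u_k-v_k\|_1^2\,dt\le2\,\mathrm{KL}(P\|Q).\tag{3.4}$$

Fix $k$ and $t\le\frac12$. Let $(f_0,f_1)$ and $(g_0,g_1)$ be the pairs of class $k$ under $P$ and $Q$. Put
$$p=P^t(Y_k=1\mid S_{-k}),\qquad q=Q^t(Y_k=1\mid S_{-k}),\qquad\Delta=p|f_1-g_1|+(1-p)|f_0-g_0|.$$
The identity $u_k-v_k=(f_p^t-g_p^t)+(p-q)(g_1^t-g_0^t)$ gives
$$\tfrac\gamma2|p-q|\le\|u_k-v_k\|_1+\textstyle\int\Delta .$$
The two mLPRs are $pf_1^t/f_p^t$ and $qg_1^t/g_q^t$, evaluated at $S_k$. They differ by at most $(2b|p-q|+\Delta(S_k))/a$. Since $u_k\le b$,
$$\mathbb E_{P^t}\big(m_k^{P^t}-m_k^{Q^t}\big)^2\le C\,\mathbb E_{P^t}\|u_k-v_k\|_1^2+C\,\mathbb E_{P^t}\textstyle\int\Delta^2 .$$
By convexity and the bound $\int(f-g)^2\le4b\,\mathrm{KL}(f\|g)$, the last expectation is at most $4b\sum_yP(Y_k=y)\,\mathrm{KL}(f_y\|g_y)$. By the chain rule, these quantities sum over $k$ to at most $4b\,\mathrm{KL}(P\|Q)$. Together with (3.4), this proves the claim. ∎

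## 4. A Ranking Strategy Based on Flattened mLPRs

### 4.1. Estimation of the model

Suppose that all parents of class $k$ are positive in $n_k$ training objects, and that $n_k^+$ of these belong to class $k$. Put $\widehat\theta_k=(n_k^++1)/(n_k+2)$.

Divide $[0,1]$ into $J=\lceil M^{1/3}\rceil$ equal bins. Let $\widehat h_k$ be the histogram estimate of the joint density of $(Y_k,S_k)$, with one count added to each of its $2J$ cells. Among densities $p_yg_y(s)$, with $p$ a probability vector and $(g_0,g_1)$ in the compact set $\mathcal F(a,L,\gamma)$, choose one closest to $\widehat h_k$ in Hellinger distance. The chosen pairs and the $\widehat\theta_k$ define a fitted model $\widehat P\in\mathcal P(\mathcal G)$.

**Proposition 4.1.** *For every $P\in\mathcal P(\mathcal G)$, $\mathbb E\,\mathrm{KL}(P\|\widehat P)\le CKM^{-2/3}$.*

The proof is standard and is given in Supplement A.

### 4.2. Extrapolation to the true mLPRs

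Proposition 3.3 controls the fitted mLPRs at most flattening levels, but we need them at $t=0$. We reach this level by polynomial extrapolation, in the spirit of the simulation-extrapolation method of Cook and Stefanski (1994).

Let $e_0,e_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, so that $e_j(0)^2=2j+1$. For an integer $\ell\ge1$, put $w_\ell(u)=\sum_{j<\ell}e_j(0)e_j(u)$. Then $\int_0^1 w_\ell^2=\ell^2$, and $\int_0^1 w_\ell\,\varphi=\varphi(0)$ for every polynomial $\varphi$ of degree less than $\ell$. Given a score model $Q$, define
$$\widetilde m(S)=\int_0^1w_\ell(u)\,m^{Q^{uT}}(S)\,du,\qquad T=\frac{a}{8\sqrt{K\ell}} .\tag{4.1}$$
Only the model is flattened in (4.1); the scores are left unchanged.

**Theorem 4.2.** *Let $P$ and $Q$ be score models with arbitrary label distributions. Let $\widehat m$ be the Euclidean projection of $\widetilde m$ onto a closed convex subset of $[0,1]^K$ that contains all values of $m^P$. Then*
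$$\frac1K\sum_k\mathbb E_P(\widehat m_k-m_k^P)^2\le C\Big(\ell^{5/2}\,\frac{\mathrm{KL}(P\|Q)}{\sqrt K}+\ell^24^{-\ell}\Big).$$

*Proof.* We first show that, with high probability, $t\mapsto m_k^{P^t}(S)$ is analytic and bounded on the disc of radius $R=2T$. Put
$$\xi_k=\frac1{f_{Y_k,k}(S_k)}-1,\qquad\rho_\zeta=\prod_k(1+\zeta\xi_k)\quad(\zeta\in\mathbb C).$$
For $t\in[0,1]$, $\rho_t=dP^t/dP$. Given $Y$, the $\xi_k$ are independent, have mean zero, and lie in $[-1,1/a-1]$.

For $|\zeta|\le R$ we have $|\zeta\xi_k|\le\frac14$, so $|\log(1+\zeta\xi_k)-\zeta\xi_k|\le R^2/a^2$. Hence
$$|\rho_\zeta-1|\le e^V-1,\qquad V=R\Big|\sum_k\xi_k\Big|+\frac1{16\ell}.$$
Let $\Omega$ be the event $\{\mathbb E[e^V\mid S]\le\frac32\}$. By the inequalities of Markov, Jensen and Hoeffding,
$$P(\Omega^c)\le(2/3)^{4\ell}\,\mathbb Ee^{4\ell V}\le(2/3)^{4\ell}\cdot2e^{1/4+\ell/8}\le3\cdot4^{-\ell}.$$

On $\Omega$, the rational function
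$$\varphi_k(\zeta)=\frac{\mathbb E[Y_k\rho_\zeta\mid S]}{\mathbb E[\rho_\zeta\mid S]}$$
has numerator at most $\frac32$ and denominator at least $\frac12$ in modulus for $|\zeta|\le R$. It is therefore analytic and bounded by $3$ there. For $t\in[0,T]$ it equals $m_k^{P^t}(S)$. By Cauchy's estimates, it is within $6\cdot2^{-\ell}$ of its Taylor polynomial of degree $\ell-1$ on $[0,T]$.

The kernel $w_\ell$ reproduces the value of that polynomial at zero, which is $m_k^P(S)$. By Cauchy–Schwarz, on $\Omega$,
$$(\widetilde m_k-m_k^P)^2\le\frac{2\ell^2}T\int_0^T\big(m_k^{Q^t}-m_k^{P^t}\big)^2dt+72\,\ell^24^{-\ell}.$$
The likelihood ratio of $S$ under $P^t$ and $P$ is $\mathbb E[\rho_t\mid S]$, which is at least $\frac12$ on $\Omega$ for $t\le T$. Thus $\mathbb E_P[\mathbf 1_\Omega\,g(S)]\le2\,\mathbb E_{P^t}g(S)$ for every $g\ge0$. Proposition 3.3 now gives
$$\mathbb E_P\big[\mathbf 1_\Omega\|\widetilde m-m^P\|^2\big]\le C\ell^2\,\mathrm{KL}(P\|Q)/T+72K\ell^24^{-\ell}.$$
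Projection does not increase the distance to $m^P$, and $\|\widehat m-m^P\|^2\le K$ on $\Omega^c$. Dividing by $K$ completes the proof. ∎

*Proof of Theorem 2.1(a).* Take $Q=\widehat P$ and $\ell=\lceil\log(e/x)\rceil$, and project onto $\mathcal O$. The bound on the MSE is trivial if $x=1$. Otherwise it follows from Theorem 4.2, applied given the training data, and Proposition 4.1.

Sort the events by $\widehat m$, breaking ties in topological order. Since $\widehat m\in\mathcal O$, this ranking is hierarchically consistent. Let $\widehat\omega_i$ and $\omega_i^*$ be the CATCH weights of event $i$ under this ranking and an optimal one. Then $\sum_i(\omega_i^*-\widehat\omega_i)\widehat m_i\le0$, so
$$\sum_i(\omega_i^*-\widehat\omega_i)m_i\le\sum_i(\omega_i^*-\widehat\omega_i)(m_i-\widehat m_i)\le n\sum_i|m_i-\widehat m_i|.$$
Cauchy–Schwarz gives $\mathrm{Reg}\le\sqrt{\mathrm{MSE}}$. ∎

### 4.3. Choosing among the full, neighborhood and independence versions

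A simpler estimator remains useful when $M\ll K^{3/4}$. Fix $T\in(0,\frac12]$ and draw $t$ uniformly from $[0,T]$. Replace each score of the new object by a uniform variable with probability $t$, and compute the full mLPRs under $\widehat P^t$. Let $\check m^T$ be the average of the result over this randomization. It lies in $\mathcal O$ by convexity.

**Theorem 4.3.** *For every DAG $\mathcal G$, every $P\in\mathcal P(\mathcal G)$ and every $\nu\ge1$, the estimator $\check m^T$ with $T=\frac12\nu^{-1/4}M^{-1/3}$ has Brier risk at most*
$$B_\nu(P)+C\nu^{1/4}M^{-1/3}.$$

*Proof.* By Jensen's inequality and Propositions 3.3 and 4.1, for every $T\in(0,\frac12]$ the Brier risk is at most
$$\frac1T\int_0^T\Big[B(P^t)+\frac1K\sum_k\mathbb E\big(m_k^{\widehat P^t}-m_k^{P^t}\big)^2\Big]dt\le B(P^T)+\frac{CM^{-2/3}}T,\tag{4.2}$$
where the new scores inside the expectation follow $P^t$. Now apply Proposition 3.2(a). ∎

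However they are fitted, the independence and neighborhood versions have Brier risk at least $B_{d+1}(P)$. So the randomized full version is worse than the better of the two by at most $C(d+1)^{1/4}M^{-1/3}$, for every $K$.

On forests, (4.2) and Proposition 3.2(b) with $T=\frac12M^{-1/3}$ give $\mathrm{MSE}\le CM^{-1/3}$. We do not claim that this rate is optimal. It shows that the dependence on $K$ in Theorem 2.1(b) requires classes with several parents.

## 5. A Lower Bound Based on a Phase Transition

### 5.1. Estimation costs at least as much as flattening

The next result holds on every hierarchy. Its prior is the usual hypercube of perturbations from Assouad's method.

**Proposition 5.1.** *For every $\eta>0$ there is $c_\eta\in(0,\frac14]$ with the following property. If every pair of $P\in\mathcal P(\mathcal G)$ has margin $\eta$, there is a prior on $\mathcal P(\mathcal G)$ under which every estimator has average MSE at least*
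$$B(P^t)-B(P),\qquad t=c_\eta M^{-2/3}.$$

*Proof.* Let $J=\lceil M^{1/3}\rceil$. Let $\psi_j(s)$ equal $\sin(2\pi Js)$ on the $j$th bin and zero elsewhere. Put $\tau=\varepsilon/J$, where $\varepsilon>0$ is small. For $v\in[-1,1]^J$ and a level $t$ of order $\tau^2$ chosen below, consider the pair
$$\Big(f_{0,k}^{2t},\ \ f_{1,k}^{2t}+\tau\sum_jv_j\psi_j\Big).\tag{5.1}$$
It lies in $\mathcal F(a,L,\gamma)$ if $\varepsilon$ is small in terms of $\eta$. Write $I^v$ for its function $I$.

For $r,r_0\in[a,b]$, the second derivative of $r\mapsto(r-r_0)^2/(qr+(1-q)r_0)$ is $2r_0^2/(qr+(1-q)r_0)^3$. This lies between two positive constants. If $v$ is random with mean zero, Taylor's formula therefore gives
$$c_1\tau^2\,\frac{\mathbb E\|v\|^2}J\le\mathbb EI^v(q)-I_{2t}(q)\le C_1\tau^2\,\frac{\mathbb E\|v\|^2}J .\tag{5.2}$$
Let $c_2,C_2$ be the constants in (3.2), and set $2t=c_1\tau^2/C_2$.

The prior keeps the label distribution of $P$. It gives class $k$ the pair (5.1) with $v=\sigma_k$, where all $\sigma_{kj}$ are independent fair signs. Call the resulting model $P_\sigma$. By (5.2) and (3.2),
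$$\mathbb EI^{\sigma_k}(q)\ge I_{2t}(q)+2C_2t\ge I_0(q).\tag{5.3}$$

Condition on the training labels, which are independent of $\sigma$. Let $\bar\sigma_k$ be the posterior mean of $\sigma_k$. It depends only on the training scores of class $k$, so the $\bar\sigma_k$ are independent and have mean zero. The $\sigma_k$ are also independent under the posterior, and the density of a new object is affine in each of them. Hence, given the training data, a new object has law $P_{\bar\sigma}$. The smallest average MSE is therefore $\mathbb EB(P_{\bar\sigma})-\mathbb EB(P_\sigma)$.

Flipping one sign changes the law of the training scores by a KL divergence of at most $M\int(2\tau\psi_j)^2/a\le2\varepsilon^2/a$. The quantity $\mathbb E|\bar\sigma_{kj}|$ is the total variation distance between the laws of the data given $\sigma_{kj}=1$ and given $\sigma_{kj}=-1$. By convexity and Pinsker's inequality, $\mathbb E\bar\sigma_{kj}^2\le\mathbb E|\bar\sigma_{kj}|\le\varepsilon/\sqrt a$. For small $\varepsilon$, (5.2) and (3.2) give
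$$\mathbb EI^{\bar\sigma_k}(q)\le I_{2t}(q)+c_2t\le I_t(q).\tag{5.4}$$

When the pairs of the classes are independent, (3.1) shows that the expected value of $B$ depends on the pair of one class only through $\mathbb EI(\cdot)$. It is nonincreasing in this function. Replacing the pairs one at a time, we get $\mathbb EB(P_\sigma)\le B(P)$ from (5.3) and $\mathbb EB(P_{\bar\sigma})\ge B(P^t)$ from (5.4). Finally, $t\ge c_\eta M^{-2/3}$ for a suitable $c_\eta$, and $B(P^t)$ is nondecreasing in $t$. ∎

### 5.2. A hierarchy with a first-order phase transition

**Theorem 5.2.** *Fix any pair in $\mathcal F(a,L,\gamma)$. There are positive constants $d_0,c_0,C_0$, depending on the pair, such that the following holds for all large $N$. There is a two-level DAG with $N$ roots, at most $C_0N$ nodes and maximum degree at most $d_0$ for which*
$$B\big(P^{C_0/\sqrt N}\big)-B(P)\ge c_0 .$$
*Here $P$ uses the fixed pair for every class, with $\theta_k=\frac12$ at the roots and $\theta_k=1$ elsewhere.*

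The proof is in Supplement B. We choose the children so that a draw from the posterior is either very close to the true root labels or far from them. We then add children until the close alternative is only just favored. The log-odds of the two alternatives fluctuate by $O(\sqrt N)$, while flattening at level $t$ lowers their mean by a multiple of $tN$.

*Proof of Theorem 2.1(b).* Fix a pair with margin $2\eta>0$, and apply Theorem 5.2 with $N=\lfloor K/(2C_0)\rfloor$. Call the resulting graph the *core*. It has between $cK$ and $K/2$ nodes. We obtain $\mathcal G_K$ by adding isolated classes.

Put $T=C_0/\sqrt N$, $u=c_\eta(2M)^{-2/3}$ and $t_j=1-(1-u)^j$. Then $(P^{t_j})^u=P^{t_{j+1}}$. For large $K$ we have $T\le\frac12$, so $t_j$ reaches $T$ within $\lceil2T/u\rceil$ steps. Hence some $j$ with $t_j<T$ satisfies
$$B(P^{t_{j+1}})-B(P^{t_j})\ge\frac{c_0}{\lceil2T/u\rceil}\ge cx .$$
For large $K$, the pairs of $P^{t_j}$ have margin $\eta$. Proposition 5.1 gives a prior under which the average MSE over the core is at least $cx$, even with $2M$ training objects.

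Give the isolated classes the fixed pair and independent uniform parameters $\theta_k$, and reveal these parameters to the statistician. These classes carry no information about the core. This proves the first inequality.

For the second, observe that
$$\max_\pi\mathrm{CATCH}(\pi)-\mathrm{CATCH}(\widehat\pi)=\sum_{\{i,i'\}}\big[\max(m_i,m_{i'})-m_{\mathrm{first}(i,i')}\big],$$
where $\mathrm{first}(i,i')$ is the event that $\widehat\pi$ ranks earlier. Every term is nonnegative. Keep only the terms in which $i$ is a core event and $i'$ is an isolated event. There are at least $cn^2$ of them.

Let $\bar m_i$ be the conditional mean of $m_i$ given everything the statistician observes. The value $m_{i'}$ is observed and is independent of $(m_i,\bar m_i)$. The expected term is therefore at least
$$\mathbb E\Phi(m_i)-\mathbb E\Phi(\bar m_i),\qquad\Phi(v)=\mathbb E\max(v,m_{i'}).$$
For an isolated class, $(\theta_k,S_k)$ has joint density at least $a$. For fixed $S_k$, the mLPR is an increasing bijection of $[0,1]$ as a function of $\theta_k$, with derivative at most $b/a$. So $m_{i'}$ has density at least $a^2/b$, and $\Phi''\ge a^2/b$ on $(0,1)$. The expected term is thus at least $\frac{a^2}{2b}\mathbb E(m_i-\bar m_i)^2$.

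Apart from the scores of its own object, $\bar m_i$ uses at most $M+M_{te}-1\le2M$ objects. The average of $\mathbb E(m_i-\bar m_i)^2$ over core events is therefore at least $cx$. Summing over the retained terms completes the proof. ∎

**Corollary 5.3.** *For $K\ge K_0$, there is $P\in\mathcal P(\mathcal G_K)$ such that $B_\nu(P)-B(P)\ge c-C\sqrt{\nu/K}$ for every $\nu\ge1$.*

*Proof.* Extend the model of Theorem 5.2 to the isolated classes, and let $T=C_0/\sqrt N$. Then $B(P^T)-B(P)\ge c$. By Proposition 3.2(a), $B_\nu(P)\ge B(P^T)-T\sqrt{\nu/a}$. ∎

On this bounded-degree DAG, an accurate approximation must read a constant fraction of all the scores. Neighborhood approximations of any fixed radius fail even with unlimited training data.

## 6. Discussion

We have shown that optimal ranking on all DAGs with $K$ classes is possible exactly when $M\gg K^{3/4}$. The exponent combines two facts. The fitted model has KL error of order $KM^{-2/3}$, and the mLPRs tolerate any error $o(\sqrt K)$. The second fact, Theorem 4.2, does not use the hierarchy, so it also applies to other problems with dependent binary labels, such as multiple testing.

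Several questions remain. For the MSE, our bounds differ by the factor $\log^{5/2}(e/x)$. For CATCH, they identify the sample size threshold but place the regret only between $cx$ and $C\sqrt x\log^{5/4}(e/x)$. We have not shown that the plain plug-in estimator $m^{\widehat P}$ attains the optimal rate. Our losses are averages over classes, which is what CATCH requires, whereas Ye et al. bounded the largest error.

Finally, our guarantees are statistical. Both estimators require mLPRs of fitted models, and message passing computes these efficiently only when the moralized graph has small treewidth. We also retain the conditional independence of the scores, which the upper bounds use to make flattening invisible.

## Supplement A. Proof of Proposition 4.1

If $Z$ is binomial with parameters $r$ and $p>0$, then $\mathbb E(Z+1)^{-1}\le1/((r+1)p)$. Let $\widehat p$ be the add-one estimate of a distribution $p$ on $H$ cells, based on $r$ observations. It follows that
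$$\mathbb E\,\mathrm{KL}(p\|\widehat p)\le\mathbb E\sum_j\frac{p_j^2}{\widehat p_j}-1\le\frac{H-1}{r+1}.\tag{A.1}$$

Let $\varpi_k$ be the probability that all parents of $k$ are positive, and let $(g_{0,k},g_{1,k})$ be the fitted pair. By the chain rule,
$$\mathrm{KL}(P\|\widehat P)=\sum_k\varpi_k\,\mathrm{KL}\big(\mathrm{Ber}(\theta_k)\|\mathrm{Ber}(\widehat\theta_k)\big)+\sum_{k,y}P(Y_k=y)\,\mathrm{KL}(f_{y,k}\|g_{y,k}).$$
By (A.1), the $k$th term of the first sum has mean at most $\varpi_k\mathbb E(n_k+1)^{-1}\le1/(M+1)$.

For the second sum, fix $k$ and drop it from the notation. Let $h=p_yf_y$ be the true joint density, $\bar h$ its average over cells, and $h'=p'_yg_y$ the selected density. By the Lipschitz condition and (A.1),
$$\mathbb E\|\sqrt h-\sqrt{\widehat h}\|_2^2\le\mathrm{KL}(h\|\bar h)+\mathbb E\,\mathrm{KL}(\bar h\|\widehat h)\le\frac{L^2}{aJ^2}+\frac{2J}{M+1}\le CM^{-2/3}.$$
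Since $h$ is a candidate in the selection, $\|\sqrt h-\sqrt{h'}\|_2\le2\|\sqrt h-\sqrt{\widehat h}\|_2$. Next,
$$\sqrt{p_y}\,(\sqrt{f_y}-\sqrt{g_y})=(\sqrt h-\sqrt{h'})+(\sqrt{p'_y}-\sqrt{p_y})\sqrt{g_y}.$$
Marginalization decreases Hellinger distance, so $\sum_yp_y\|\sqrt{f_y}-\sqrt{g_y}\|_2^2\le4\|\sqrt h-\sqrt{h'}\|_2^2$. Finally,
$$\mathrm{KL}(f_y\|g_y)\le a^{-1}\int(f_y-g_y)^2\le(4b/a)\|\sqrt{f_y}-\sqrt{g_y}\|_2^2 .$$
Summing over $k$ proves the proposition. ∎

## Supplement B. Proof of Theorem 5.2

Let $h$ be the binary entropy function, with natural logarithms. Let $h_0\in(0,\log2)$ be the conditional entropy of a fair label given one score. Put
$$\beta=\int\sqrt{f_0f_1}\in(0,1),\qquad\kappa=\mathrm{KL}(f_1\|f_0),\qquad\alpha=\frac{h_0}{4\kappa}.$$
Choose the following constants in order:

- $\delta_1\in(0,\frac12)$ with $h(\delta_1)\le\min\{(1-\beta)\alpha/4,\ h_0/8\}$, so that also $\delta_1\le h_0/8$;
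- $\delta_0=\min\{\delta_1/8,\ c_*\delta_1^2/(2C_*)\}$, where $c_*,C_*$ come from Step 4 and depend only on $a,L,\gamma$;
- positive integers $D$ and $r$ with $(1-\delta_0)^D\le\frac14$ and $2\beta^{r\delta_1}\le e^{-1}$.

In this supplement, other constants may depend on the pair. The vector $X$ of root labels is uniform on $\{0,1\}^N$. The label of each child is the product of the labels of its parents. We write $|z|$ for Hamming weight and $\oplus$ for addition modulo two.

**Step 1: A gap in the posterior.** Call $z\in\{0,1\}^N$ *balanced* if $\big||z|-N/2\big|\le N^{2/3}$. Let $E$ be the set of pairs of balanced vectors with $\delta_0N\le|z\oplus z'|\le\delta_1N$. For a given family of children, let $\mathrm{sep}(z,z')$ count the children whose labels differ under $z$ and $z'$. Put
$$\Gamma=2^{-N}\sum_{(z,z')\in E}\beta^{\mathrm{sep}(z,z')}.$$

Take $N_1=\lfloor\alpha2^DN\rfloor$ children, each of which draws $D$ parents independently and uniformly. For $(z,z')\in E$ and large $N$, a child separates $z$ and $z'$ with probability
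$$\Big(\frac{|z|}N\Big)^D+\Big(\frac{|z'|}N\Big)^D-2\Big(\frac{|z\wedge z'|}N\Big)^D\ge2^{1-D}\big(1-(1-\delta_0)^D\big)-o(1)\ge2^{-D}.$$
Hence $\mathbb E\beta^{\mathrm{sep}(z,z')}\le e^{1-(1-\beta)\alpha N}$. Each $z$ has at most $e^{h(\delta_1)N}$ partners in $E$, so $\mathbb E\Gamma\le e^{1-3(1-\beta)\alpha N/4}$.

Delete every child that drew a parent twice, or that has a parent shared with at least $d_1$ other children. By Markov's inequality, the expected number of deletions is at most
$$\frac{N_1D^2}N+\frac{N_1^2D^2}{Nd_1}.$$
Define $\varepsilon_1>0$ by $\beta^{-3\varepsilon_1}=e^{(1-\beta)\alpha/4}$. For a large constant $d_1$ and large $N$, the display is at most $\varepsilon_1N$.

With probability at least $\frac13$, the original family has $\Gamma\le3\mathbb E\Gamma$ and at most $3\varepsilon_1N$ children are deleted. Fix such an outcome. Each deletion multiplies $\Gamma$ by at most $1/\beta$, so the remaining family has
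$$\Gamma\le3e^{1-(1-\beta)\alpha N/2}=o(1).$$

Now add $j\le rN$ children with one parent each, assigned to the roots in cyclic order. The graph has $O(N)$ nodes and maximum degree at most $d_0=\max\{D,d_1+r\}$. Let $P_{j,t}$ be the model on this graph in which only the root scores are flattened, at level $t\in[0,\frac12]$.

Let $W(z)$ be the likelihood of the scores when the root labels are $z$. Let $X'$ be drawn from the posterior, which is proportional to $W$, independently of $X$ given $S$. Since $\sum_{z''}W(z'')\ge\sqrt{W(z)W(z')}$,
$$\Pr(X=z,X'=z')\le2^{-N}\int\sqrt{W(z)W(z')}\,ds\le2^{-N}\beta^{\mathrm{sep}(z,z')}.\tag{B.1}$$
Here $\mathrm{sep}$ includes the added children, which can only increase it.

Let $\mu_{\rm near}$ and $\mu_{\rm far}$ be the posterior masses of $\{z:|z\oplus X|\le\delta_0N\}$ and $\{z:|z\oplus X|\ge\delta_1N\}$. Both $X$ and $X'$ are uniform, so both are balanced with probability $1-o(1)$. By (B.1),
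$$\mathbb E(1-\mu_{\rm near}-\mu_{\rm far})=o(1),\quad\text{uniformly in }j\text{ and }t.\tag{B.2}$$

**Step 2: Concentration of the log-odds.** Put
$$\Lambda=\log\frac{\mu_{\rm near}}{\mu_{\rm far}}=\log\sum_{|z|\le\delta_0N}W(X\oplus z)-\log\sum_{|z|\ge\delta_1N}W(X\oplus z),\tag{B.3}$$
and let $\lambda(j,t)$ be its mean under $P_{j,t}$.

Generate each score from its label and an independent uniform variable. Then $\Lambda$ is a function of $O(N)$ independent variables, namely these uniforms and the $X_i$. Changing one of them changes at most $d_0+1$ factors of each product $W(X\oplus z)$, and every factor lies in $[a,b]$. The Efron–Stein inequality gives $\operatorname{Var}\Lambda\le CN$, uniformly in $j$ and $t$. Adding one child inserts one such factor, so
$$|\lambda(j+1,t)-\lambda(j,t)|\le\log(b/a).\tag{B.4}$$

We have $\mu_{\rm far}\le e^{-\Lambda}$ and $\mu_{\rm near}\le e^{\Lambda}$. By Chebyshev's inequality, there is a constant $A$ such that, for large $N$,
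$$\lambda\ge A\sqrt N\ \Rightarrow\ \mathbb E\mu_{\rm far}\le\frac{\delta_1}8,\qquad\quad\lambda\le-A\sqrt N\ \Rightarrow\ \mathbb E\mu_{\rm near}\le\frac{\delta_1}8.\tag{B.5}$$

**Step 3: Tuning the number of children.** Let $t=0$, and first take $j=0$. Each child is positive with probability $2^{-D}$, so its score has mutual information at most $2^{-D}\kappa$ with $X$. The scores are independent given $X$. Therefore
$$H(X\mid S)\ge h_0N-N_12^{-D}\kappa\ge\tfrac34h_0N .$$
On the other hand, by recording whether $|X\oplus X'|\le\delta_0N$,
$$H(X\mid S)\le H(X\mid X')\le\log2+h(\delta_0)N+(1-\mathbb E\mu_{\rm near})N .$$
With (B.2), these bounds give $\mathbb E\mu_{\rm far}\ge h_0/2>\delta_1/8$ for large $N$. By (B.5), $\lambda(0,0)<A\sqrt N$.

Next take $j=rN$. Then $\mathrm{sep}(z,z')\ge r|z\oplus z'|$, and (B.1) gives $\mathbb E\mu_{\rm far}\le2^N\beta^{r\delta_1N}\le e^{-N}$. With (B.2), this shows that $\Lambda\ge N/3$ with probability $1-o(1)$. Since $\operatorname{Var}\Lambda\le CN$, we get $\lambda(rN,0)\ge N/4$ for large $N$.

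By (B.4), there is a $j$ with
$$A\sqrt N\le\lambda(j,0)\le2A\sqrt N .\tag{B.6}$$
This $j$ defines the graph of the theorem, and $P=P_{j,0}$.

**Step 4: Flattening lowers the log-odds at rate $N$.** Give each root $i$ its own level $t_i$. Condition on $X$ and all scores except $S_i$. Their law does not depend on $t_i$.

Remove the factor of root $i$ from every $W(X\oplus z)$. Let $q_{{\rm near},i}$ and $q_{{\rm far},i}$ be the fractions of the two resulting sums in (B.3) that come from vectors with $z_i=1$. Put
$$v_q=(1-q)f^{t_i}_{X_i}+qf^{t_i}_{1-X_i}.$$
Restoring the factor multiplies each sum by $v_q(S_i)$, with the corresponding value of $q$. The score $S_i$ has density $v_0$. Up to a term that does not depend on $t_i$, the conditional mean of $\Lambda$ is therefore
$$\mathrm{KL}(v_0\|v_{q_{{\rm far},i}})-\mathrm{KL}(v_0\|v_{q_{{\rm near},i}}).$$

Both $v_0$ and $v_q$ are flattenings of fixed densities, so identity (3.3) applies to them with $K=1$. We have $\|v_0-v_q\|_1\ge\gamma q/2$, $|v_0/v_q-1|\le bq/a$ and $v_0/v_q\ge a/b$. Hence
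$$\gamma^2q^2/8\le-\partial_{t_i}\mathrm{KL}(v_0\|v_q)\le C'q^2,$$
where $C'$ depends only on $a$ and $b$.

Restoring the factor of root $i$ changes each fraction by a factor between $a/b$ and $b/a$. Summed over $i$, the restored fractions are weighted means of $|z|$. They total at most $\delta_0N$ in the near case and at least $\delta_1N$ in the far case. Using $q^2\le q$ in the first case and Cauchy–Schwarz in the second,
$$\sum_iq_{{\rm near},i}^2\le\frac ba\,\delta_0N,\qquad\sum_iq_{{\rm far},i}^2\ge\frac{a^2}{b^2}\,\delta_1^2N .$$
Put $C_*=C'b/a$ and $c_*=\gamma^2a^2/(8b^2)$. Summing the partial derivatives at $t_1=\dots=t_N=t$ gives
$$\partial_t\lambda(j,t)\le C_*\delta_0N-c_*\delta_1^2N\le-\tfrac12c_*\delta_1^2N .\tag{B.7}$$

**Step 5: The jump.** Let $T=6A/(c_*\delta_1^2\sqrt N)$, which is at most $\frac12$ for large $N$. By (B.6) and (B.7), $\lambda(j,T)\le-A\sqrt N$. Now (B.2) and (B.5) give
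$$\mathbb E|X\oplus X'|\le\big(\tfrac14\delta_1+o(1)\big)N\ \text{ under }P_{j,0},\qquad\mathbb E|X\oplus X'|\ge\big(\tfrac{15}{16}\delta_1-o(1)\big)N\ \text{ under }P_{j,T}.$$
Since $\sum_i\mathbb E\operatorname{Var}(X_i\mid S)=\frac12\mathbb E|X\oplus X'|$, the total risk of the roots rises by at least $\delta_1N/4$ for large $N$. Flattening any score, or raising its level, cannot lower the risk of any class. Dividing by the number of nodes and taking $C_0$ large enough proves the theorem. ∎
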